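# The Critical Epoch Growth Factor of Decentralized Proximal SVRG

Claude

*Autonomous unpublished manuscript*

## Abstract

DPSVRG trains a regularized convex model over a time-varying network by variance-reduced proximal steps, grouped into epochs whose lengths grow by a factor $\beta$. It is reported to converge at the rate $O(1/T)$ in $T$ steps. In this paper, we determine for which $\beta$ this is true. For $m$ nodes, $L$-smooth losses and any step size $\alpha\le\min\{2,m/3\}/L$, there is an explicit algebraic threshold
$$\beta_*=\frac{3m}{2\alpha L}-\frac5{12}+O\Big(\frac{\alpha L}{m}\Big).$$
For $\beta<\beta_*$ we prove the $O(1/T)$ rate on every $b$-connected network, under a boundedness assumption that covers $\ell_1$-regularized logistic regression. For $\beta>\beta_*$ the worst-case exponent of $1/T$ is exactly $\log\beta_*/\log\beta<1$. The lower bound comes from fixed finite-dimensional problems with perfect consensus and no regularizer. The same arguments show that $1/\beta_*$ is the exact worst-case asymptotic rate per epoch of classical Prox-SVRG with long epochs. Quadratic losses cannot attain it.

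## 1. Introduction

Variance reduction allows a stochastic gradient method to keep a constant step size. SVRG [1] computes a full gradient at a *snapshot*, uses it to correct the sampled gradients during one *epoch*, and then renews the snapshot. Without strong convexity, it is common to lengthen the epochs geometrically, as in MixedGrad [2] and SVRG++ [3]. A large growth factor $\beta$ is attractive, since $T$ steps then need only about $\log T/\log\beta$ full gradients.

Li, Xu, Wang, Wang and Lui [4] carried this design to time-varying networks, using multi-step consensus as in [5]. For $\alpha<1/(12L)$, they bound the error of their algorithm DPSVRG after $S$ epochs by $O(\rho_0^S)$, where $\rho_0=8\alpha L/(1-4\alpha L)$. They read this as $O(1/T)$. Their proof asks for $\rho_0\beta\ge2$ and sets no upper limit on $\beta$.

However long an epoch is, its progress is limited by the noise that its snapshot leaves in the gradients. Known bounds on the resulting factor per epoch include $2\alpha L/(1-2\alpha L)$ for SVRG [1] and $4\alpha L/(1-4\alpha L)$ for Prox-SVRG [6]. Mini-batches of size $m$ essentially divide $\alpha L$ by $m$ [7]. Hu, Wright and Lessard [8] recover the bound of [1] by semidefinite programming, and note that additional inequalities may sharpen it. Exact worst cases have recently been found for proximal SGD [9]. We know of no matching upper and lower bounds for the rate per epoch of SVRG with averaged snapshots.

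In this paper, we ask *how fast the epochs can grow before the $O(1/T)$ rate is lost, and what replaces it afterwards.* We find the exact worst-case factor $\rho_*\approx 2\alpha L/(3m)$, which for small steps is about $12m$ times smaller than $\rho_0$. The critical growth factor is $\beta_*=1/\rho_*$.

Our upper bound compares each epoch with the previous snapshot and with all *future* snapshots. The weights act like a non-causal Zames–Falb multiplier; see [10] for such multipliers in optimization. Our lower bound solves the equality case and realizes it by actual loss functions. For this we use two known tools, smooth convex interpolation [11, 12] and the contraction of SGD runs that share their samples [13].

Section 2 gives the model, and Section 3 recalls the algorithm and defines $\rho_*$. Section 4 proves the upper bound, Section 5 constructs the matching example, and Section 6 concludes. Lemmas and propositions are proved in the appendices.

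## 2. Mathematical Model

### 2.1 Network Model

At step $k$ of epoch $s$, the $m$ nodes perform $k$ gossip rounds. Their combined effect is a deterministic doubly stochastic matrix $(\phi^{(k,s)}_{ij})$. Let
$$\omega_k=\sup_s\max_i\sum_j\big|\phi_{ij}^{(k,s)}-1/m\big|.$$

**Assumption 1.** $\sum_k\omega_k<\infty$.

Suppose the graphs are $b$-connected, meaning that each block of $b$ rounds has a connected union. If the self-weights and edge weights are bounded away from zero, then $\omega_k$ decays geometrically [14]. We call the case $\omega_k\equiv0$ *perfect consensus*.

### 2.2 Decentralized Optimization Model

The nodes minimize
$$F=f+h,\qquad f=\frac1m\sum_{i=1}^m f_i,\qquad f_i=\frac1{n_i}\sum_{l=1}^{n_i}f_{il}.$$

**Assumption 2.** Each $f_{il}:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth. The function $h$ is proper, closed and convex, and $F$ has a minimizer $x^*$.

**Assumption 3.** Either $\operatorname{dom}h$ is bounded, or $h$ and all $f_{il}$ are Lipschitz and the set of minimizers is bounded.

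**Example.** Logistic regression with an $\ell_1$ penalty, the test problem of [4], satisfies the second alternative.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|X\|=(\mathbb E|X|^2)^{1/2}$. The *gradient table* at $x$ and its norm are
$$G(x)=\big(\nabla f_{il}(x)-\nabla f_{il}(x^*)\big)_{i,l},\qquad |G|^2=\frac1m\sum_i\frac1{n_i}\sum_l|G_{il}|^2 .$$
All proofs rescale the problem so that $L=1$. The positive constants $c,C$ may change from line to line and never depend on $k$ or $s$.

## 3. DPSVRG Algorithm

**Update rules.** All iterates and snapshots start at $x^{\rm init}\in\operatorname{dom}h$. Epoch $s\ge1$ has $K_s=\lceil\beta^sn_0\rceil$ steps, where $\beta>1$ and $n_0\ge1$. In each step, node $i$ independently draws a uniform index $l_i$ and computes
$$
\begin{aligned}
v_i^{(k,s)}&=\nabla f_{il_i}(x_i^{(k-1,s)})-\nabla f_{il_i}(\tilde x_i^{s-1})+\nabla f_i(\tilde x_i^{s-1}),\\
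\hat q_i^{(k,s)}&=\sum_j\phi_{ij}^{(k,s)}\big(x_j^{(k-1,s)}-\alpha v_j^{(k,s)}\big),\qquad
x_i^{(k,s)}=\operatorname{prox}_{\alpha h}(\hat q_i^{(k,s)}).
\end{aligned}
$$
The new snapshot is $\tilde x_i^s=K_s^{-1}\sum_{k=1}^{K_s}x_i^{(k,s)}$, and the next epoch starts from the last iterate. After $S$ epochs there have been $T=\Theta(\beta^S)$ steps.

**Step sizes.** Throughout the paper,
$$0<\alpha L\le2,\qquad a:=\alpha L/m\le1/3 .$$
This includes every step size allowed in [4]. For $m\ge6$ it is the whole interval $(0,2/L]$.

**The critical factor.** For $0<\sigma\le1/9$, put
$$\tau=\frac{1-2\sigma}{2-2\sigma},\qquad \rho(\sigma)=\frac\sigma\tau,\qquad A(\sigma)=2\sigma+\frac{\sigma}{1-\sigma\tau}.$$
Both $\rho$ and $A$ increase from zero, and $A(1/9)=418/1233>1/3$. We may therefore define $\sigma_*<1/9$ and the critical factor by
$$\boxed{A(\sigma_*)=a,\qquad \rho_*=\frac{2\sigma_*(1-\sigma_*)}{1-2\sigma_*},\qquad \beta_*=\frac1{\rho_*}.}$$
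Expansion at zero gives $\beta_*=3/(2a)-5/12+O(a)$. For eight nodes and $\alpha=1/L$, we have $\beta_*\approx11.56$.

We also use $\theta=2(1-\tau)^2$ and $\kappa=1/(1-\sigma\tau)$. With $Q=2-3\sigma+2\sigma^2$, one has $\kappa=2(1-\sigma)/Q$ and $2-A=4(1-\sigma)^3/Q$. Substitution gives
$$(1-\sigma)(1-\tau)=\tfrac12,\qquad (2-A)\theta=\kappa,\qquad A+\rho\theta\kappa=2\rho. \tag{1}$$

## 4. Convergence Analysis

**Theorem 1.** *Under Assumptions 1–3, for every $\varrho\in(\rho_*,1)$ there is a constant $C$ such that, for all nodes $i$ and all $S$,*
$$\mathbb E\big[F(\tilde x_i^S)-F(x^*)\big]\le C\max\{\varrho,1/\beta\}^S .$$
*In particular, the error is $O(1/T)$ whenever $\beta<\beta_*$.*

**Sketch of proof.** The inner loop analysis compares an epoch with an arbitrary random point, which may depend on later samples. The outer loop analysis combines these comparisons into a potential that contracts by $\rho$. We need three lemmas.

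**Lemma 1.** *Under Assumptions 1–3, $\sup_{i,k,s}\|x_i^{(k,s)}\|<\infty$.*

**Lemma 2.** *Let $q^*=x^*-\alpha\nabla f(x^*)$. For $k=1,\dots,K$, suppose that*
$$x_k=\operatorname{prox}_{\alpha h}(q_k),\qquad q_{k+1}=x_k-\alpha v_k+e_k,$$
$$v_k=\frac1m\sum_i\big[\nabla f_{il_i}(x_k)-\nabla f_{il_i}(\tilde x)\big]+\nabla f(\tilde x),$$
*where the indices in $v_k$ are independent of the past. Assume $\|q_k-q^*\|\le R$ for $k\le K+1$, and $\sum_k\|e_k\|\le R$. Let $\bar x$ and $H$ be the averages of $x_k$ and $G(x_k)$. Then, for every $a'\in(a,2]$ and every random point $u$ with $\|u-x^*\|\le R$,*
$$2\mathbb E[F(\bar x)-F(u)]+\|H-G(\bar x)\|^2+\|H-G(u)\|^2\le a'\|H-G(\tilde x)\|^2+\frac{CR^2}K,$$
*where $C$ depends only on $\alpha$ and $a'-a$.*

For a bounded sequence $X$, write $\hat X_s=\sum_{j\ge0}\tau^jX_{s+j}$.

**Lemma 3.** *Fix $\sigma\in(0,1/9]$. Let $D_s$ be a bounded real sequence, and let $G_s,H_s$ be bounded sequences in a Hilbert space. Put $\delta_s=2D_s-\|G_s\|^2$, $\zeta_s=\hat G_s$, and*
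$$
\begin{aligned}
I_s(t)&=2D_s-2D_t+\|H_s-G_s\|^2+\|H_s-G_t\|^2-A\|H_s-G_{s-1}\|^2,\\
V_s&=2D_s-(1-\tau)\hat\delta_s-(1-\tau)^2\|\zeta_s\|^2 .
\end{aligned}
$$
*Then $2\sigma+\sum_{j\ge1}\tau^j=1$, and for $s\ge1$,*
$$2\sigma I_s(s-1)+\sum_{j\ge1}\tau^jI_s(s+j)=2(V_s-\rho V_{s-1})+(2-A)\big\|H_s-\theta(\zeta_s-\sigma\zeta_{s-1})\big\|^2. \tag{2}$$

**Proof of Theorem 1.** Choose $\sigma\in(\sigma_*,1/9]$ with $\rho=\rho(\sigma)<\varrho$. Then $A=A(\sigma)>a$.

**Inner loop analysis.** Fix a node $i$ and an epoch $s$. Take $x_k=x_i^{(k,s)}$, $q_k=\hat q_i^{(k,s)}$ and $\tilde x=\tilde x_i^{s-1}$.

By Lemma 1 and smoothness, all transmitted vectors are bounded in mean square. Hence each $\hat q_j^{(k,s)}$ is within $C\omega_k$ of their network average in the norm $\|\cdot\|$. Since the proximal map is nonexpansive,
$$\|x_j^{(k,s)}-x_k\|\le C\omega_k,\qquad \|\tilde x_j^{s-1}-\tilde x\|\le C/K_s.$$
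The second bound follows by averaging the first over the previous epoch, because $K_s/K_{s-1}$ is bounded. It is trivial for $s=1$.

Thus, for $k<K_s$, the recursion of Lemma 2 holds with the indices of step $k+1$ and with
$$\|e_k\|\le C(\omega_k+\omega_{k+1}+1/K_s).$$
For $k=K_s$, define an auxiliary step with fresh indices and $e_k=0$. Lemma 2 now applies with one value of $R$ for all epochs and all snapshots $u$.

Let $D_s=\mathbb E[F(\tilde x_i^s)-F(x^*)]$ and $G_s=G(\tilde x_i^s)$, and let $H_s$ be the average table in epoch $s$. Taking $u=x^*$ gives
$$2D_s\le A\|H_s-G_{s-1}\|^2+C/K_s. \tag{3}$$
In particular, $D_s$ is bounded. Taking $u=\tilde x_i^t$ gives
$$I_s(t)\le C/K_s\qquad\text{for every }t\ge0. \tag{4}$$

**Outer loop analysis.** Add $1-A$ times (3) to $A$ times (4) with $t=s-1$. The terms in $\|H_s-G_{s-1}\|^2$ cancel, leaving
$$D_s\le AD_{s-1}+C/K_s. \tag{5}$$
Hence $D_s\to0$. To obtain the sharp rate, insert (4) into (2):
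$$V_s\le\rho V_{s-1}+C/K_s. \tag{6}$$
It follows that $V_s\le C\max\{\varrho,1/\beta\}^s$.

By Jensen's inequality, $(1-\tau)\|\zeta_s\|^2\le\sum_{j\ge0}\tau^j\|G_{s+j}\|^2$. Therefore
$$V_s\ge2D_s-2(1-\tau)\hat D_s=2\tau(\hat D_s-\hat D_{s+1}).$$
Since $\hat D_s\to0$, summation yields
$$D_s\le\hat D_s\le\frac1{2\tau}\sum_{t\ge s}\max\{V_t,0\}, \tag{7}$$
which proves the theorem. ∎

**Remark 1.** For quadratic losses, $H_s=G_s$. Put $W_s=\|G_s-G_{s-1}\|^2$. Adding the bounds on $I_s(s+1)$ and $I_{s+1}(s)$ gives $(2-A)W_{s+1}\le AW_s+C/K_s$. By (3), Theorem 1 then holds with $a/(2-a)$ in place of $\rho_*$. Since $a/(2-a)<2a/3<\rho_*$, a matching example must use non-quadratic losses.

## 5. A Matching Lower Bound

**Theorem 2.** *For every $\varrho\in(0,\rho_*)$ there is a finite-dimensional problem with $h=0$ and $L$-smooth, strongly convex components that has the following property. For every $\beta>1$ and $n_0\ge1$, there are $x^{\rm init}$ and $c>0$ such that DPSVRG with perfect consensus satisfies*
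$$\Pr\big\{F(\tilde x^S)-F(x^*)\ge c\varrho^S\ \text{ for all }S\big\}\ge0.99 .$$
*For each such schedule, the same bound holds on a problem with $h=0$ and Lipschitz components that satisfies Assumptions 1–3.*

**Sketch of proof.** We first find gradient tables that make the inequalities behind (6) tight. We then design losses for which the sampling noise keeps the iterates of epoch $s$ near a high-dimensional shell, where the table is $H_s$. Averaging moves the snapshot to the center of the shell, where the table is $G_s$. That snapshot produces the noise which sustains the next shell.

**Remark 2.** For $\beta>\beta_*$, Theorems 1 and 2 identify the worst-case exponent of $1/T$ as $\log\beta_*/\log\beta$. For $\beta>\beta_*^2$, even the $O(1/\sqrt T)$ rate is lost. The Lipschitz version satisfies the assumptions of [4], so the $O(1/T)$ claim made there needs an upper bound on $\beta$. The bound $O(\rho_0^S)$ itself is not contradicted.

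### 5.1 The Target Sequence

Choose $\sigma<\sigma_*$ with $\rho=\rho(\sigma)\ge\varrho$. Now $A=A(\sigma)<a$. Put $\gamma=2\sigma/(1-\rho)$. Since $\sigma\le1/9$,
$$\rho\le16/63,\qquad \gamma<0.3,\qquad\theta<0.64,\qquad 2\sigma\le(1-\sqrt\rho)^2 .$$
The last inequality provides $p,q>0$ with $p^2+q^2=1+\rho-2\sigma$ and $pq=\sqrt\rho$. In $\ell^2$, with orthonormal basis $\mathbf e_0,\mathbf e_1,\dots$, define
$$d_s=\rho^{(s-1)/2}(p\mathbf e_{s-1}-q\mathbf e_s),\qquad \zeta_s=\sum_{t>s}d_t,$$
$$G_s=\zeta_s-\tau\zeta_{s+1},\qquad H_s=\theta(\zeta_s-\sigma\zeta_{s-1}),\qquad z_s=G_{s-1}-H_s,$$
$$D_s=\tfrac12\big(|G_s|^2+\gamma\rho^s\big),\qquad \bar D_s=D_s+\tfrac12|H_s-G_s|^2 .$$
Here $\zeta_s,G_s,D_s$ are defined for $s\ge0$, and the other quantities for $s\ge1$.

**Proposition 1.** *For all admissible $s,t$:*

1. $\langle z_s,z_t\rangle\le0$ *if* $s\ne t$, *and* $|z_s|^2/\rho^s$ *is a positive constant.*
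2. $\bar D_s+\frac12|H_s|^2=\frac A2|z_s|^2$.
3. *If $(D,g)$ is $(D_t,G_t)$ or $(\bar D_t,H_t)$, then* $D-\frac12|g|^2\ge\max\{0,-\langle H_s,g\rangle\}$.

### 5.2 The Loss Functions

**Reduction to finite dimension.** For a large integer $P$, map $\mathbf e_t$ to $\mathbf e_{t\bmod P}\in\mathbb R^P$, keeping the same names for the images. Each of $G_s,H_s,z_s,\rho^{s/2}\mathbf e_s$ has $i$-th coordinate $O(\rho^{i/2})$, and this coordinate vanishes for $i<s-1$. So this folding changes an inner product between vectors of stages $s$ and $t$ by
$$O\big(\rho^{P/2}(\rho^s+\rho^t)\big). \tag{8}$$

**Variables.** Give each node $n\ge2$ components, and index all $N=mn$ components by $j$. The variable is $x=(y,w)$, where $y=(y_1,\dots,y_N)\in(\mathbb R^P)^N$ and $w\in\mathbb R^P$. Let $E_jg$ be the $y$-vector with $g$ in block $j$ and zeros elsewhere. For $u\in\mathbb R^N$, let $u\otimes g=\sum_ju_jE_jg$.

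For a small $\chi>0$, set
$$\mu=\frac{\chi^2}{2\alpha},\qquad\lambda=\frac{\chi(2-\chi)}{2\alpha},\qquad U^2=\frac m{\chi(2-\chi)},\qquad w_s=\chi^{-1/2}\rho^{s/2}\mathbf e_s .$$

**Shells and snapshot regions.** For $s\ge1$, the shell of component $j$ is
$$\mathcal S_{s,j}=\big\{\big(\tfrac\alpha m\,u\otimes z_s,\ w_s\big):\ u\ge0,\ u_j=0,\ |u|=U\big\}.$$
On this shell,
$$\lambda|y|^2=\tfrac a2|z_s|^2. \tag{9}$$
For $s\ge1$, let $\Omega_s$ be the closed ball of radius $r\rho^{s/2}$ around $(0,w_s)$. Let $\Omega_0$ be the closed $r$-neighborhood of the ray $\{(0,tw_0):t\ge1\}$.

**Lemma 4** (smooth convex interpolation [11, 12]). *Suppose an arbitrary family of triples $(x_\iota,g_\iota,\psi_\iota)$ has bounded $g_\iota$ and satisfies*
$$\psi_{\iota'}-\psi_\iota-\langle g_\iota,x_{\iota'}-x_\iota\rangle-\frac1{2\ell}|g_\iota-g_{\iota'}|^2\ge0 \tag{10}$$
*for all $\iota,\iota'$. Then some Lipschitz, convex, $\ell$-smooth function has value $\psi_\iota$ and gradient $g_\iota$ at every $x_\iota$.*

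**Proposition 2.** *There are $M,P$ and small $\chi,r>0$, all independent of $n$, for which the following holds. For each $j$ there is a Lipschitz, convex, $(1-2\mu)$-smooth function $\psi_j$ with $\psi_j(0)=0$, $\nabla\psi_j(0)=0$, and*
$$\nabla\psi_j=(E_jG_s,\ M\chi w_s)\ \text{ on }\Omega_s,\qquad \nabla\psi_j=(E_jH_s+\lambda y,\ -\mu w_s)\ \text{ on }\mathcal S_{s,j}.$$

Our components are
$$f_j(x)=\psi_j(x)+\tfrac\mu2|x|^2 .$$
They are $\mu$-strongly convex and $(1-\mu)$-smooth. Moreover, $x^*=0$ and $F(x)-F(x^*)\ge\mu|x|^2/2$.

### 5.3 The Trajectory

With perfect consensus, all nodes hold the same iterate and snapshot.

**Proposition 3.** *There are constants $B\ge|w_0|+r$, $N_0$ and $c>0$ such that the following holds for $n,K\ge N_0$ and $s\ge1$. Suppose an epoch of length $K$ has its snapshot in $\Omega_{s-1}$ and starts at $|x_0|\le B\rho^{(s-1)/2}$. Then its iterates have norm at most $2B\rho^{(s-1)/2}$, and $|x_K|\le B\rho^{s/2}$. With probability at least $1-e^{-cK}$, the new snapshot lies in $\Omega_s$.*

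**Proof of Theorem 2.** Fix $n\ge N_0$ so large that $|G_0|/(\mu\sqrt N)\le r$. This fixes the problem. Given the schedule, choose $s_0$ such that $K_s\ge N_0$ for $s>s_0$ and $\sum_{s>s_0}e^{-cK_s}\le0.01$.

We first pass through the initial $s_0$ epochs. While the iterate and the snapshot both lie in $\Omega_0$, the update is deterministic:
$$y\leftarrow(1-\alpha\mu)y-\frac\alpha N\sum_jE_jG_0,\qquad w\leftarrow(1-\alpha\mu)w-\alpha M\chi w_0 .$$
Start at $(0,tw_0)$, with $t\ge1$ chosen so that $w=w_0$ at the end of epoch $s_0$. Until then, $w$ moves down the ray and $|y|\le|G_0|/(\mu\sqrt N)\le r$. The iterates therefore stay in $\Omega_0$. So do the snapshots, because $\Omega_0$ is convex.

Now apply Proposition 3 to each later epoch. With probability at least $0.99$, we have $\tilde x^{s_0+s}\in\Omega_s$ for all $s\ge0$. On $\Omega_s$ the error is at least $\frac\mu2(|w_0|-r)^2\rho^s$, which proves the first claim.

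On this event, all iterates lie in a fixed ball. Replace $\mu|x|^2/2$ by the Huber function that agrees with it on a larger ball. This makes the components Lipschitz, keeps $0$ as the unique minimizer, and leaves the trajectory unchanged on the event. ∎

### 5.4 Epochs of Constant Length

Consider perfect consensus, a constant epoch length $K$, and a restart of each epoch from its snapshot. For $m=1$ this is Prox-SVRG [6] with uniform sampling.

**Theorem 3.** *Let $\alpha L<2$. Over all starting points and all problems satisfying Assumption 2 with $f$ strongly convex,*
$$\sup\ \limsup_{K\to\infty}\ \limsup_{S\to\infty}\ \big(\mathbb E[F(\tilde x^S)-F(x^*)]\big)^{1/S}=\rho_* .$$

**Proof.** Start the problem above at $(0,w_0)$. By Proposition 3, the expected error is at least $c\rho^S(1-e^{-cK})^S$. Letting $\sigma\uparrow\sigma_*$ gives the lower bound.

For the upper bound, take $\sigma\in(\sigma_*,1/9]$ and use the notation of Section 4. If $f$ is $\mu_f$-strongly convex, co-coercivity of the sampled gradient gives
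$$\|x_{k+1}-x^*\|\le\|q_{k+1}-q^*\|\le\sqrt{1-\alpha(2-\alpha)\mu_f}\ \|x_k-x^*\|+2\alpha\|\tilde x-x^*\| .$$
Also, $\|\tilde x^t-x^*\|^2\le2D_t/\mu_f$. Lemma 2 thus applies with $R^2=C(D_{s-1}+D_t)$ for $u=\tilde x^t$, and with $R^2=CD_{s-1}$ for $u=x^*$. For large $K$, (5) and (6) become
$$D_s\le\tfrac12D_{s-1},\qquad V_s\le\rho V_{s-1}+CD_{s-1}/K .$$

Fix $\varrho\in(\rho,1/2)$ and $\epsilon>0$. Put $\pi_s=\varrho^s+\epsilon2^{-s}$ and $\Lambda=\sup_sD_s/\pi_s<\infty$. Then $V_s\le C(1+\Lambda/K)\pi_s$, and (7) gives $\Lambda\le C(1+\Lambda/K)$, with $C$ independent of $K$ and $\epsilon$. For large $K$ this forces $\Lambda\le2C$. Letting $\epsilon\to0$ gives $D_s\le2C\varrho^s$. Finally, $\varrho$ can be taken arbitrarily close to $\rho_*$. ∎

## 6. Conclusion

DPSVRG keeps the $O(1/T)$ rate when $\beta<\beta_*$. Beyond this threshold its worst-case exponent is $\log\beta_*/\log\beta$, even with perfect communication. The threshold depends only on $\alpha L/m$, so the admissible growth factor increases almost linearly with the number of nodes.

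We have not determined whether $O(1/T)$ holds at $\beta=\beta_*$, or what the exact factor is when $\alpha L/m>1/3$. For $\alpha L\le2$, the latter case arises only with at most five nodes. Our constants depend on the problem, and the size and condition number of the example grow as $\varrho\uparrow\rho_*$.

## Appendix A. Proofs of Lemmas

### A.1 Proof of Lemma 1

The case of a bounded domain is immediate. Otherwise, let $\Gamma$ bound all gradients and subgradients, so that $|v_i|\le3\Gamma$. The diameter $\Delta_k$ of the local iterates satisfies
$$\Delta_k\le\min\{1,2\omega_k\}(\Delta_{k-1}+6\alpha\Gamma).$$
Since $\omega_k\to0$ and $K_s\to\infty$, the runs of consecutive steps with $2\omega_k>1/2$ have bounded length. Hence the diameters are uniformly bounded.

By double stochasticity, the network average $x$ moves to
$$x^+=x-\frac\alpha m\sum_i(v_i+p_i),\qquad p_i\in\partial h(x_i^+).$$
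This step has length at most $4\alpha\Gamma$, and all $x_i,x_i^+$ lie within a constant distance of $x$. Convexity, unbiasedness and the Lipschitz bounds give
$$\mathbb E\big[|x^+-x^*|^2\mid\text{past}\big]\le|x-x^*|^2-2\alpha\big(F(x)-F(x^*)\big)+C .$$

A bounded set of minimizers implies $F(x)-F(x^*)\ge c|x-x^*|-C$. So $X=|x-x^*|$ has bounded increments, and its conditional drift is at most $-c$ when $X$ is large. As in [15], a second-order expansion gives
$$\mathbb Ee^{\epsilon X^+}\le(1-c\epsilon/2)\,\mathbb Ee^{\epsilon X}+C$$
for a small $\epsilon>0$. The second moments are therefore bounded. ∎

### A.2 Proof of Lemma 2

Let $\bar g$ be the average of $\nabla f(x_k)$. Put
$$u'=u-\alpha\bar g,\qquad p_k=(q_k-x_k)/\alpha\in\partial h(x_k),\qquad \xi_k=v_k-\nabla f(x_k).$$
Nonexpansiveness gives $\|x_k-x^*\|\le R$, so $\|u'-q^*\|\le3R$. We have
$$|q_k-u'|^2\ge|x_k-u|^2+2\alpha\langle p_k+\bar g,x_k-u\rangle,$$
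$$q_{k+1}-e_k-u'=x_k-u-\alpha(\nabla f(x_k)-\bar g)-\alpha\xi_k .$$
Squaring the second relation and subtracting gives, on every sample path,
$$
\begin{aligned}
2\langle\nabla f(x_k)+p_k,x_k-u\rangle\le{}&\frac{|q_k-u'|^2-|q_{k+1}-e_k-u'|^2}\alpha+\alpha|\nabla f(x_k)-\bar g|^2\\
&+\alpha|\xi_k|^2-2\langle\xi_k,x_k-\alpha\nabla f(x_k)-u'\rangle .
\end{aligned}\tag{11}
$$
We average (11) over $k$ and take expectations. Write
$$\Sigma=\frac1K\sum_k\|G(x_k)-H\|^2,\qquad\Sigma'=\frac1K\sum_k\|\nabla f(x_k)-\bar g\|^2\le\Sigma .$$

**The left side.** Every convex 1-smooth function satisfies (10) with $\ell=1$. Applying this to each component, and using convexity of $h$, gives
$$\langle\nabla f(x_k)+p_k,x_k-u\rangle\ge F(x_k)-F(u)+\tfrac12|G(x_k)-G(u)|^2,$$
$$\frac1K\sum_kF(x_k)\ge F(\bar x)+\frac1{2K}\sum_k|G(x_k)-G(\bar x)|^2 .$$
Hence the left side is at least
$$2\mathbb E[F(\bar x)-F(u)]+2\Sigma+\|H-G(\bar x)\|^2+\|H-G(u)\|^2 .$$

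**The telescoping term.** Since $\|q_k-u'\|\le4R$, this term contributes at most
$$\frac1{\alpha K}\Big(\|q_1-u'\|^2+2\sum_k\|e_k\|\,\|q_{k+1}-u'\|\Big)\le\frac{24R^2}{\alpha K}.$$

**The noise.** The $\xi_k$ are martingale differences. Put $\eta=a'-a$ and $\bar\xi=K^{-1}\sum_k\xi_k$. The last term of (11) contributes
$$2\mathbb E\langle\bar\xi,u'-q^*\rangle\le\frac{\eta m}K\sum_k\|\xi_k\|^2+\frac{9R^2}{\eta mK}.$$
This step needs no independence between $u$ and the noise. Because the nodes sample independently,
$$m\|\xi_k\|^2\le\|G(x_k)-G(\tilde x)\|^2-\|\nabla f(x_k)-\nabla f(\tilde x)\|^2 .$$
The average of the right-hand side is at most $\Sigma-\Sigma'+\|H-G(\tilde x)\|^2$.

Altogether, the right side of (11) contributes at most
$$\alpha\Sigma'+a'(\Sigma-\Sigma')+a'\|H-G(\tilde x)\|^2+CR^2/K .$$
Since $\alpha,a'\le2$, the first two terms total at most $2\Sigma$. The lemma follows. ∎

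### A.3 Proof of Lemma 3

The weights sum to one because $\tau/(1-\tau)=1-2\sigma$. Put $X=\zeta_s-\sigma\zeta_{s-1}$. From $G_{s-1}=\zeta_{s-1}-\tau\zeta_s$ and $\rho\tau=\sigma$ we get
$$\zeta_s-(A-2\sigma)G_{s-1}=\kappa X,\qquad \|X\|^2=\rho\|G_{s-1}\|^2+\frac{\|\zeta_s\|^2-\rho\|\zeta_{s-1}\|^2}\kappa .$$
Expanding the left side of (2) therefore gives
$$\big[2\delta_s-\hat\delta_s-2\sigma\delta_{s-1}\big]+\big[2\|G_s\|^2-A\|G_{s-1}\|^2+(2-A)\|H_s\|^2-2\kappa\langle H_s,X\rangle\big].$$
By (1) and $\hat\delta_{s-1}=\delta_{s-1}+\tau\hat\delta_s$, the first bracket equals
$$2\big(\delta_s-(1-\tau)\hat\delta_s\big)-2\rho\big(\delta_{s-1}-(1-\tau)\hat\delta_{s-1}\big).$$
Completing the square and using (1), the second bracket equals
$$(2-A)\|H_s-\theta X\|^2+\big(2\|G_s\|^2-\theta\|\zeta_s\|^2\big)-\rho\big(2\|G_{s-1}\|^2-\theta\|\zeta_{s-1}\|^2\big).$$
Their sum is the right side of (2). ∎

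### A.4 Proof of Lemma 4

Let $x'_\iota=x_\iota-g_\iota/\ell$, and define
$$\Psi(x)=\sup_\iota\big\{\psi_\iota-|g_\iota|^2/(2\ell)+\langle g_\iota,x-x'_\iota\rangle\big\}.$$
Condition (10) says that the term with index $\iota$ attains the supremum at $x'_\iota$. So $\Psi$ is convex and Lipschitz, and $g_\iota\in\partial\Psi(x'_\iota)$. The Moreau envelope $\min_z\{\Psi(z)+\frac\ell2|x-z|^2\}$ has the required properties. ∎

## Appendix B. Proofs of Propositions

### B.1 Proof of Proposition 1

We have $|d_s|^2=(1+\rho-2\sigma)\rho^{s-1}$ and $\langle d_s,d_{s+1}\rangle=-\rho^s$. All other pairs are orthogonal. Since $\theta(1-\sigma)=1-\tau$, we get $z_s=(1+\theta\sigma)d_s$. This proves part 1.

Summing these inner products gives
$$|\zeta_s|^2=(1-\gamma)\rho^s,\qquad\langle\zeta_s,\zeta_t\rangle=-\gamma\rho^t\quad(t>s).$$
Using $\theta(1-\sigma)^2=1/2$ and $\gamma(1-\rho)=2\sigma$, we obtain
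$$
\langle H_s,G_t\rangle=
\begin{cases}
-\gamma\rho^t/2,& t>s\text{ or }t=s-1,\\
(\theta-\gamma/2)\rho^t,&t=s,\\
\big(\theta\tau^2\mathbf 1_{t=s-2}-\gamma\theta^2/2\big)\rho^s,&t\le s-2,
\end{cases}\tag{12}
$$
and
$$\langle H_s,H_t\rangle=-\theta^2\big(\tau\mathbf 1_{|s-t|=1}+\gamma/2\big)\rho^{\max\{s,t\}}\qquad(s\ne t).$$

Since $D_t-\frac12|G_t|^2=\gamma\rho^t/2$, equation (12) proves part 3 for $(D_t,G_t)$. Next, $|G_t|^2\ge(1-\gamma)\rho^t$, so
$$\bar D_t-\tfrac12|H_t|^2=|G_t|^2+\gamma\rho^t/2-\langle H_t,G_t\rangle\ge(1-\theta)\rho^t>0.36\rho^t .$$
As $\theta^2(\tau+\gamma/2)<0.27$, part 3 also holds for $(\bar D_t,H_t)$.

For part 2, apply Lemma 3 to these sequences. We have $\hat G_s=\zeta_s$ and $V_s=\rho^sV_0$, so the right side of (2) vanishes. By (12), every $I_s(t)$ on its left side equals $2\bar D_s+|H_s|^2-A|z_s|^2$. This number must therefore be zero. ∎

### B.2 Proof of Proposition 2

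Define $\eta>0$ by $(a-A)|z_s|^2=6\eta\rho^s$, using the vectors before folding. Fix $j$ and prescribe the stated gradients with the following values:

- $0$ at the origin;
- $D_s+\eta\rho^s$ at the center $(0,w_s)$;
- $\bar D_s+2\eta\rho^s$ on the shell $\mathcal S_{s,j}$.

We verify (10) with $\ell=1-2\mu$. Call its left side the *slack* from $\iota$ to $\iota'$.

Two points of the same shell have equal $|y|$. Their slack is $\frac\lambda2(1-\lambda/\ell)|y-y'|^2$, which is nonnegative for small $\chi$.

Consider any other pair of distinct points, from stage $s$ to stage $t$. The origin has stage $\infty$, with $\rho^\infty=0$. All these points have $y_j=0$. Outside block $j$, a gradient of stage $s$ has squared norm $O(\chi\rho^s)$. The inner products involving $-\mu w_s$ are $O(\chi(\rho^s+\rho^t))$. By (8), we may undo the folding, omit these two kinds of terms, and set $\ell=1$, at a total cost of
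$$O\big((\chi+\rho^{P/2})(\rho^s+\rho^t)\big). \tag{13}$$
The implied constant depends on $M$, but not on $n$, $P$ or $\chi$.

Let $\psi'$ be the value at the second point and $g'$ the $j$-th block of its gradient. Part 3 of Proposition 1 gives $\psi'-\frac12|g'|^2\ge\eta\rho^t$. There are four cases.

**From the origin.** The slack is $\psi'-\frac12|g'|^2\ge\eta\rho^t$.

**From a center to its own shell.** The slack is $\eta\rho^s$, by the definition of $\bar D_s$.

**From a center to any other point.** The slack is
$$\big(\psi'-\tfrac12|g'|^2\big)+\langle G_s,g'\rangle-D_s-\eta\rho^s-\tfrac12|G_s|^2+M\rho^s .$$
This is at least $\eta\rho^t-C\rho^{(s+t)/2}+(M-C)\rho^s$. Fix $M$ so large that it is at least $\frac\eta2(\rho^s+\rho^t)$.

**From a shell.** By (9), the slack is
$$\big[\psi'-\tfrac12|g'|^2+\langle H_s,g'\rangle\big]+\big[\tfrac a2|z_s|^2-\bar D_s-\tfrac12|H_s|^2-2\eta\rho^s\big]-\lambda\langle y,y'\rangle .$$
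The first bracket is at least $\eta\rho^t$ by part 3 of Proposition 1. The second equals $\eta\rho^s$ by part 2. Part 1 and the nonnegativity of the shell weights give $\langle y,y'\rangle\le0$.

Each case gives at least $\frac\eta2(\rho^s+\rho^t)$. Choose $P$ large and $\chi$ small, so that (13) consumes at most half of this margin.

Finally, extend the data at each center affinely to $\Omega_s$. Slacks within one region are zero, and moving the first point of a pair within its region changes nothing. Moving the second point by a vector $\Delta$ adds $\langle g_{\iota'}-g_\iota,\Delta\rangle$.

- For $|\Delta|\le r\rho^{t/2}$, this change is $O(r(\rho^s+\rho^t))$, which the remaining margin absorbs when $r$ is small.
- Along the ray in $\Omega_0$, the change is nonnegative. Indeed, the gradient on $\Omega_0$ has the largest component in the direction $(0,w_0)$ among all prescribed gradients.

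Lemma 4 completes the proof. ∎

### B.3 Proof of Proposition 3

Constants here are independent of $n$, $K$ and $s$. Let $J_k$ be the set of $m$ components sampled at step $k$. Since the snapshot lies in $\Omega_{s-1}$, the update is $x_k=\mathcal T_k(x_{k-1})$, where
$$\mathcal T_k(x)=x-\frac\alpha m\sum_{j\in J_k}\big[\nabla f_j(x)-(E_jG_{s-1},0)\big]-\frac\alpha N\sum_{j=1}^N(E_jG_{s-1},0).$$
The components are $\mu$-strongly convex and $(1-\mu)$-smooth, and $\alpha\le2$. Thus $\mathcal T_k$ is a contraction with factor $1-\alpha\mu$. Also $|\mathcal T_k(0)|\le2\alpha|G_{s-1}|$, so
$$|x_k|\le(1-\alpha\mu)^k|x_0|+2|G_{s-1}|/\mu .$$
Taking first $B$ and then $K$ large gives both deterministic bounds.

**A reference trajectory.** Using the same samples, define
$$u^0=0,\qquad u^k=(1-\chi)u^{k-1}+\mathbf 1_{J_k},\qquad x_k^\circ=\big(\tfrac\alpha m\,u^k\otimes z_s,\ w_s\big),$$
$$\varepsilon_k=\big||u^k|-U\big|+\sum_{j\in J_{k+1}}u^k_j .$$
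For $j\in J_{k+1}$, the point $x_k^\circ$ is within $C\rho^{s/2}\varepsilon_k$ of $\mathcal S_{s,j}$. To see this, set $u_j^k$ to zero and rescale to length $U$; if nothing remains, take any point of the shell.

On that shell, $\nabla f_j=(E_jH_s+\chi y/\alpha,\ 0)$, because $\lambda+\mu=\chi/\alpha$. If this formula held at $x_k^\circ$, and the last sum in $\mathcal T_{k+1}$ were absent, the update would give exactly $x_{k+1}^\circ$. That last term has norm $\alpha|G_{s-1}|/\sqrt N$. By smoothness,
$$|\mathcal T_{k+1}(x_k^\circ)-x_{k+1}^\circ|\le C\rho^{s/2}(\varepsilon_k+n^{-1/2}).$$

Let $\bar x$ be the new snapshot and $\bar u=K^{-1}\sum_{k=1}^Ku^k$. Summing the contraction inequality for $|x_k-x_k^\circ|$ over the epoch gives
$$|\bar x-(0,w_s)|\le C\rho^{s/2}\big(K^{-1}+n^{-1/2}+Z\big),\qquad Z=|\bar u|+\frac1K\sum_{k=0}^{K-1}\varepsilon_k . \tag{14}$$

**Concentration.** Two different steps select the same component at a given node with probability $1/n$. Hence
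$$|u^k|^2=U^2\big(1-(1-\chi)^{2k}\big)+Y_k,\qquad Y_k\ge0,\qquad\mathbb EY_k\le\frac m{\chi^2n}.$$
For the same reason,
$$\mathbb E\sum_{j\in J_{k+1}}u_j^k\le\frac m{\chi n},\qquad\mathbb E|\bar u|^2\le\frac m{\chi^2}\Big(\frac1K+\frac1n\Big).$$
Together with $\big||u|-U\big|\le\big||u|^2-U^2\big|/U$, these give $\mathbb EZ\le C(K^{-1/2}+n^{-1/2})$.

Changing one set $J_l$ changes $u^k$, for $k\ge l$, by at most $2m(1-\chi)^{k-l}$ in the $\ell_1$ norm. It also changes $\varepsilon_{l-1}$ by at most $m/\chi$. So it changes $Z$ by at most $C/K$. The bounded differences inequality [16] gives
$$\Pr\{Z>\mathbb EZ+t\}\le e^{-cKt^2}.$$
Take $t$ to be a small constant and $N_0$ large. Then the right side of (14) is at most $r\rho^{s/2}$ with probability at least $1-e^{-cK}$. ∎
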